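# MAXIMIZING AN ARBITRARY ABSOLUTE NORM: A CONDITIONAL COMPLEXITY CLASSIFICATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The largest norm of a point in a bounded polyhedral set can be estimated by solving a fixed list of linear programs. For every absolute norm, this method is shown to give the best constant approximation ratio attainable by circuits of quasi-polynomial size, provided that satisfiability has no subexponential circuits. The threshold is an explicit geometric parameter of the norm. Under a nonuniform form of FPT ≠ W[1], and with auxiliary variables allowed in the constraints, unbounded ratios are determined up to a fourth power for circuits of size quasi-polynomial in the dimension and polynomial in the input length. Under the same conditions, a symmetric norm admits a constant ratio in polynomial size if and only if it is uniformly equivalent to the ∞-norm.

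AMS (MOS) Subject Classifications: 68Q17, 90C05, 90C26, 52A21.

Key Words: Norm maximization, absolute norm, linear programming, hardness of approximation.

## 1. Introduction

How hard it is to bound a polyhedral set depends on the norm in which the bound is wanted. Mangasarian and Shiau [15] showed that $2n$ linear programs give the largest $\infty$-norm, whereas the problem is NP-hard for every other $p$-norm. This raises the question of which norms are easy, and whether a norm can be easy for any reason other than that a short list of linear programs handles it. We answer the approximate form of this question for absolute norms, under standard complexity hypotheses.

For each $n$ let $\|\cdot\|$ be an *absolute* norm on $R^n$, that is, one which depends only on $|x_1|,\dots,|x_n|$. Such a norm and its dual $\|\cdot\|_*$ are nondecreasing in each $|x_j|$ [1]. We choose units so that the coordinate vectors have norm 1. Hence $\|x\|_\infty\le\|x\|\le\|x\|_1$. The norms are *symmetric* if they are also invariant under permutations, and *consistent* if $\|(x,0)\|=\|x\|$. Each $p$-norm has both properties, but we assume neither unless we say so. Given rational $A,B,b$ of total length $L\ge n$ for which

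$$X:=\{x\in R^n \mid Ax+Bz\ge b \text{ for some } z\} \tag{1.1}$$

is nonempty and bounded, the problem is

$$\max_{x\in X}\|x\|. \tag{1.2}$$

The problem of [15] is the case with no auxiliary variables $z$.

An algorithm has *ratio* $\rho$ if, for all large $n$, it returns a number between $1/\rho$ times the maximum and the maximum. Since the norms are arbitrary, an algorithm will mean a family of Boolean circuits, and its cost is their size.

Let $x_T$ be $x$ with the entries outside $T$ set to zero, let $e$ be the vector of ones, and let $\log$ have base 2. The governing parameters are

$$\sigma_n(k):=\max_{x\ne0}\frac{\|x\|}{\max_{|T|\le k}\|x_T\|},\qquad \sigma^*:=\lim_{c\to\infty}\limsup_{n\to\infty}\sigma_n(\log^c n). \tag{1.3}$$

As $k$ goes from $1$ to $n$, $\sigma_n(k)$ decreases from $\|e\|$ to 1. Our lower bounds use one or the other of the following hypotheses.

**(H1)** There is a $\delta>0$ such that, for all large $s$, no circuit of size $2^{s^\delta}$ decides satisfiability of 3-CNF formulas of length $s$.

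**(H2)** For every $c$ there is a $t$ such that, for all large $N$, no circuit of size $N^c$ decides whether an $N$-vertex graph has a clique of size $t$.

The second is a nonuniform form of FPT ≠ W[1]. The results are collected in Table 1, whose first row is the main theorem.

| Norms | Size allowed | Best ratio | Method of solution | Hypothesis |
|---|---|---|---|---|
| 1. Absolute | Quasi-polynomial in $L$ | Every constant above $\sigma^*$, none below | List of linear programs | (H1) |
| 2. Absolute | $2^{\mathrm{polylog}\,n}\,\mathrm{poly}(L)$ | Between $\Omega(\sigma^{1/4})$ and $(1+o(1))\sigma$, where $\sigma=\sigma_n(\mathrm{polylog}\,n)$ | List of linear programs | (H2) |
| 3. Symmetric | Polynomial in $L$ | Between $\Omega(\lVert e\rVert^{1/5})$ and $\lVert e\rVert$ | $2n$ linear programs | (H2) |
| 4. Symmetric and consistent | Polynomial in $L$ | Every constant above 1 if $\lVert e\rVert$ is bounded, no constant otherwise | List of linear programs | (H2) |

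Table 1. Approximability of (1.2). In rows 2 and 3, the constants and the power of the logarithm depend on the algorithm.

For consistent norms, rows 1 and 4 hold without auxiliary variables. We do not claim that the exponents in rows 2 and 3 are optimal. Norms that are not absolute remain unclassified, as does polynomial size for absolute norms that are not symmetric.

Earlier work has dealt mainly with $p$-norms. Bodlaender, Gritzmann, Klee and van Leeuwen [5] extended exact NP-hardness to parallelotopes and to a wider class of objectives. Brieden [6] excluded constant ratios for $p$-norms with integer $p$. Knauer, König and Werner [12] proved W[1]-hardness in the dimension for integer $p\ge2$, and used the method of replacing the unit ball by a polytope. The lower bounds of [7] concern convex bodies given by an oracle. Closest in aim is the work of Bhattiprolu, Lee and Naor [4], see also [3], in which the convex set is fixed and a quadratic objective is the input. We know of no earlier result giving the optimal ratio for an arbitrary absolute norm. Row 1 is analogous to Raghavendra's theorem [18] that a single relaxation is conditionally optimal for every constraint satisfaction problem.

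Section 2 gives the algorithm, Section 3 proves row 1, and Section 4 proves the other rows.

## 2. Bounding $\max_{x\in X}\|x\|$ by a list of linear programs

Call a finite set $F\subset R^n$ a *$\rho$-list* if

$$\|x\|/\rho\le\max_{f\in F}fx\le\|x\|\qquad\text{for all }x\in R^n.$$

Maximizing each $fx$ over $X$, which takes polynomial time [11], and keeping the largest value gives ratio $\rho$. The $2n$ and $2^n$ linear programs of [15] are 1-lists for the $\infty$-norm and the 1-norm.

**2.1 Proposition.** For integers $n\ge2$ and $1\le k\le n$ there is a $\rho$-list with $\rho=\sigma_n(k)/(1-1/n)$ and at most $(3n^3)^k$ members, all of whose entries are multiples of $n^{-2}$.

*Proof.* Let $F$ consist of all $f$ with $\|f\|_*\le1$ that have at most $k$ nonzero entries, each a multiple of $n^{-2}$. The entries lie in $[-1,1]$, which gives the count.

Given $x$, choose $T$ with $|T|\le k$ and $\|x_T\|\ge\|x\|/\sigma_n(k)$. Choose $g$ supported on $T$ with $\|g\|_*\le1$ and $gx=\|x_T\|$. Rounding $g$ toward zero gives $f\in F$ with

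$$fx\ge\|x_T\|-kn^{-2}\|x_T\|_\infty\ge(1-1/n)\|x_T\|. \qquad\square$$

The lower bounds start from a vector that is extremal in (1.3). We write $y\circ u$ for the entrywise product.

**2.2 Lemma.** Let $1\le k\le n$ be an integer and let $\sigma=\sigma_n(k)$. There is a $y\ge0$, with entries that are multiples of $n^{-2}$, such that

$$1-1/n\le\|y\|\le1,\qquad \|y_T\|\le1/\sigma\quad\text{whenever }|T|\le k. \tag{2.1}$$

Moreover, if $\|f\|_*\le1$, $c_j:=|f_j|y_j$, and $T$ indexes the $k$ largest $c_j$, then

$$\sum_{j\in T}c_j\le\frac1\sigma,\qquad \sum_{j\notin T}c_j^2\le\frac1{k\sigma}. \tag{2.2}$$

*Proof.* Take a nonnegative maximizer of norm 1 in (1.3) and round it down. This gives (2.1), and hence the first inequality in (2.2). It follows that $c_j\le1/(k\sigma)$ for $j\notin T$. Since $\sum_jc_j\le\|y\|\le1$, the second inequality holds. □

The splitting (2.2) is the usual one for sums with random signs [16]. It shows that no other list does much better than that of Proposition 2.1.

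**2.3 Proposition.** If there is a $\rho$-list with $N$ members, then for integers $1\le k\le n$

$$\frac{1-1/n}{\rho}\le\frac1{\sigma_n(k)}+\sqrt{\frac{2\ln(2N)}{k}}.$$

*Proof.* Let $u$ be a random sign vector. By (2.2) and Hoeffding's inequality, each $f$ in the list has $f(y\circ u)$ greater than the right side with probability at most $1/(2N)$. So some $u$ avoids all these events, while $\|y\circ u\|\ge1-1/n$. □

By Propositions 2.1 and 2.3, $\sigma^*$ is the infimum of the constants $\rho$ for which there are $\rho$-lists of quasi-polynomial length for all large $n$.

**2.4 Examples.**

(i) For the $p$-norm, $\sigma_n(k)=(n/k)^{1/p}$. Thus $\sigma^*=\infty$ for fixed finite $p$, and $\sigma^*=2^\alpha$ for $p=(\log n)/\alpha$.

(ii) For $\|x\|=\max\{\|x\|_\infty,\ \alpha\|x\|_1/n\}$, with $\alpha\ge1$ fixed and $n\ge\alpha$, we have $\sigma^*=\alpha$.

(iii) Let $\|x\|=\max_S\sum_{j\in S}|x_j|$, where $S$ ranges over any family of sets covering $\{1,\dots,n\}$. If the largest set has $r$ members, then $\sigma_n(k)=\max\{1,r/k\}$.

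**2.5 Remark.** In every system constructed below, the auxiliary variables lie in a cube $[-1,1]^{n'}$. The points $(x,z/(nn'))$ then form a bounded polyhedral set in $R^{n+n'}$ described without auxiliary variables. If the norms are consistent, its largest norm differs from (1.2) by at most $1/n$. Our lower bounds for constant ratios in polynomial or quasi-polynomial size therefore carry over to the problem of [15].

## 3. The exact threshold

We prove the main theorem at every scale of running time. Row 1 of Table 1 is the case $\kappa(n)=\log n$.

**3.1 Theorem.** Let the norms be absolute, let $\kappa(n)\ge\log n$, and put

$$\sigma^*_\kappa:=\lim_{c\to\infty}\limsup_{n\to\infty}\sigma_n(\kappa(n)^c).$$

Consider algorithms for (1.2) of size $2^{(\kappa(n)+\log L)^{O(1)}}$.

(a) Every constant ratio $\rho>\sigma_\kappa^*$ is attained by a list of linear programs.

(b) Under (H1), no constant ratio $\rho<\sigma^*_\kappa$ is attained by any such algorithm.

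Part (a) follows from Proposition 2.1. For (b), the difficulty is that we know almost nothing about the norm and cannot afford to lose any constant factor. We therefore construct polyhedral sets that do not depend on the norm.

**3.2 Proposition.** For every $\varepsilon\in(0,1)$ there is a $C\ge1$ with the following property. For all large $n$ and all $s$ with $\log n\le s\le n$, a circuit of size $2^{\log^Cn}$ converts each 3-CNF formula $\psi$ of length $s$ into a set $Q\subset[-1,1]^n$ of the form (1.1), possibly empty, such that:

(i) if $\psi$ is satisfiable, then $Q$ contains a point of $\{-1,1\}^n$;

(ii) if $\psi$ is unsatisfiable, then every $u\in Q$ has at most $s^C$ entries with $|u_j|>\varepsilon$.

The proof has three ingredients. The first is a two-prover game. Such games were connected with quadratic programming in [9, 2].

A *projection game* is a bipartite multigraph with an alphabet for each side and, for each edge $l$, a map $\pi_l$ from the left alphabet to the right alphabet. A labeling satisfies $l$ if $\pi_l$ sends the label of its left end $l^-$ to the label of its right end $l^+$.

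**3.3 Theorem** (Moshkovitz and Raz [17]). For $0<\gamma\le1/2$, which may depend on $s$, a 3-CNF formula of length $s$ can be converted in time $\mathrm{poly}(s)\,2^{\mathrm{poly}(1/\gamma)}$ into a projection game with $\mathrm{poly}(s/\gamma)$ edges. The left alphabet has size $2^{\mathrm{poly}(1/\gamma)}$ and the right alphabet has size $\mathrm{poly}(1/\gamma)$. If the formula is satisfiable, some labeling satisfies all edges. Otherwise no labeling satisfies more than a fraction $\gamma$ of them.

The second ingredient is a one-sided polynomial approximation to the sign function. Such approximations are classical, and are used in [8] to show that low moments control a threshold function. We put $\operatorname{sgn}0=1$.

**3.4 Lemma.** For every $\varepsilon>0$ there is a polynomial $P$ with rational coefficients such that $P\ge\operatorname{sgn}$ on the real line and $EP(g)\le\varepsilon/2$ for a standard normal variable $g$.

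*Proof.* For $r>1$, take a continuous periodic $h$ with $|h|\le1$ that equals $\operatorname{sgn}$ on $[-r,-1/r]\cup[0,r]$. Take a trigonometric polynomial $\tau$ with $h\le\tau\le h+1/r$. Then $\tau(\xi)+2(\xi/r)^2\ge\operatorname{sgn}\xi$ for all $\xi$. The normal mean of the left side tends to 0 as $r\to\infty$. Fix $r$ so that this mean is below $\varepsilon/4$.

There are constants $D,\omega$ such that, for every $i\ge1$, $\tau$ differs from its Taylor polynomial of degree $2i-1$ by at most $D(\omega\xi)^{2i}/(2i)!$. The normal mean of this bound is $D\omega^{2i}/(2^ii!)$, which tends to 0. Replace $\tau$ by the Taylor polynomial plus this bound, with $i$ large. Finally, add a small positive multiple of $1+\xi^{2i}$, which leaves room to make the coefficients rational. □

The third ingredient makes $P$ linear. For $g\in R^M$ define symmetric tensors $H_i(g)$ of order $i$ by

$$\exp\left(gw-\tfrac12\|w\|_2^2\right)=\sum_{i\ge0}\frac1{i!}\langle H_i(g),w^{\otimes i}\rangle .$$

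Their entries are integer polynomials of degree $i$ in $g$, and $H_1(g)=g$. If $h_i$ is the monic Hermite polynomial of degree $i$ for the standard normal law, then

$$\langle H_i(g),w^{\otimes i}\rangle=h_i(gw)\qquad\text{when }\|w\|_2=1. \tag{3.1}$$

We use two standard facts about a standard normal vector $g$ [10, Chapters 3 and 5]. First, $E\langle H_i(g),W\rangle^2\le i!\,\|W\|_2^2$ for every tensor $W$ of order $i$. Second, for $r\ge2$, the $L_r$-norm of a polynomial of degree at most $d$ in $g$ is at most $r^{d/2}$ times its $L_2$-norm.

**3.5 Lemma.** Fix $d$ and $c_1$. There is a $C_1$ such that, for large $n$ and $M\le n^{c_1}$, there are vectors $g_1,\dots,g_n\in R^M$, with rational entries of $O(\log n)$ bits, having the following property. For each $1\le i\le d$ and each tensor $W$ of order $i$ with $\|W\|_2\le1$,

$$|\langle H_i(g_j),W\rangle|\le C_1(\log n)^{d/2} \tag{3.2}$$

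for all but at most $C_1M^d$ indices $j$.

*Proof.* Choose the $g_j$ independent and standard normal. Put

$$\Lambda:=n\sqrt{d!\,M^d},\qquad \lambda:=3\sqrt{d!}\,(2\log n)^{d/2}.$$

Since $E\|H_i(g_j)\|_2^2\le d!\,M^d$, with probability at least $1-d/n$ all the tensors $H_i(g_j)$ have norm at most $\Lambda$.

Fix $i$ and $W$. Markov's inequality for the moment of order $2\log n$ shows that $|\langle H_i(g_j),W\rangle|>\lambda$ has probability at most $n^{-2}$. The probability that this happens for at least $k$ indices $j$ is therefore at most $\binom nk n^{-2k}\le n^{-k}$.

The unit ball of tensors of order $i$ has a $(1/\Lambda)$-net with at most $(3\Lambda)^{M^d}$ points, and $\Lambda\le n^{O(1)}$. Take $k$ to be a sufficiently large constant multiple of $M^d$. Then, with positive probability, the norm bounds hold and each point of each of the $d$ nets has fewer than $k$ exceptional indices.

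Passing from the net to an arbitrary $W$ raises $\lambda$ by at most 1. Since $\|g_j\|_2\le\Lambda$, rounding the $g_j$ to $O(\log n)$ bits changes each $H_i(g_j)$ by at most 1 in norm, and so raises $\lambda$ by at most 1 more. □

*Proof of Proposition 3.2.* Write the polynomial of Lemma 3.4 as $P=\sum_{i=0}^d\beta_ih_i$. The $\beta_i$ are rational and $\beta_0=EP(g)\le\varepsilon/2$. Apply Theorem 3.3 with $\gamma=\lceil\log n\rceil^{-d-1}$, and let $\Sigma$ be the right alphabet.

By repeating all edges equally often, we may assume that their number is a square $m^2$. Since $s\ge\log n$, we have $m^2|\Sigma|\le M$ for some $M=s^{O(1)}$ that does not depend on $\psi$. Regard the pairs $(l,\alpha)$, with $l$ an edge and $\alpha\in\Sigma$, as coordinates of $R^M$. Unused coordinates are set to zero. Take $g_1,\dots,g_n$ from Lemma 3.5.

The auxiliary variables are the following probability distributions.

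- For each vertex $v$ there is a distribution $\mu_v$ on its alphabet. For every edge $l$, the image of $\mu_{l^-}$ under $\pi_l$ is required to be $\mu_{l^+}$.
- For each $i\le d$ and each sequence of edges $l_1,\dots,l_i$ there is a distribution $\mu_{l_1\dots l_i}$ on $\Sigma^i$. Its first marginal is required to be $\mu_{l_1^+}$.

Define tensors $W_1,\dots,W_d$, linear in these variables, by

$$W_i[(l_1,\alpha_1),\dots,(l_i,\alpha_i)]:=m^{-i}\mu_{l_1\dots l_i}(\alpha_1,\dots,\alpha_i).$$

Let $Q$ be the set of $u\in[-1,1]^n$ such that, for some such distributions and all $j$,

$$-\beta_0-\sum_{i=1}^d(-1)^i\beta_i\langle H_i(g_j),W_i\rangle\ \le\ u_j\ \le\ \beta_0+\sum_{i=1}^d\beta_i\langle H_i(g_j),W_i\rangle. \tag{3.3}$$

All the constraints are linear. The left alphabet has size $2^{\mathrm{polylog}\,n}$ and everything else has size $n^{O(1)}$, so the bound on the circuit size holds.

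Suppose $\psi$ is satisfiable. Take all distributions to be the point masses given by a labeling that satisfies every edge. Then $W_i=w^{\otimes i}$, where $w$ has $m^2$ entries equal to $1/m$ and the rest zero. Thus $\|w\|_2=1$, and by (3.1) the constraint (3.3) reads

$$-P(-g_jw)\le u_j\le P(g_jw).$$

It is met by $u_j=\operatorname{sgn}(g_jw)$. This proves (i).

Suppose $\psi$ is unsatisfiable, and take any feasible solution. Give each right vertex its most likely label, and each left vertex $v$ a random label drawn from $\mu_v$. Edge $l$ is then satisfied with probability $\max_\alpha\mu_{l^+}(\alpha)$. The average of this quantity over $l$ is therefore at most $\gamma$. The sum of squares of a distribution is at most its largest entry, which is at most the largest entry of any marginal. Hence

$$\|W_i\|_2^2\le m^{-2i}\sum_{l_1,\dots,l_i}\max_\alpha\mu_{l_1^+}(\alpha)\le\gamma .$$

Apply (3.2) to each $W_i/\sqrt\gamma$. For all but $dC_1M^d\le s^C$ indices $j$, (3.3) gives

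$$|u_j|\le\frac\varepsilon2+C_1\sqrt\gamma\,(\log n)^{d/2}\sum_{i=1}^d|\beta_i|.$$

The right side is at most $\varepsilon$ for large $n$. This proves (ii). □

*Proof of Theorem 3.1(b).* Suppose an algorithm of the stated size has ratio $\rho<\sigma^*_\kappa$. Choose $\rho'$ with $\rho<\rho'<\sigma_\kappa^*$, and $\varepsilon>0$ with

$$1/\rho'+\varepsilon<(1-\varepsilon)/\rho. \tag{3.4}$$

Let $C$ be as in Proposition 3.2, and let $c\ge2C$ be a constant to be chosen. Write $\kappa=\kappa(n)$. For infinitely many $n$ we have $\sigma_n(\kappa^c)>\rho'$, and in particular $\kappa^c<n$.

For such an $n$, take $y$ from Lemma 2.2 with $k=\lfloor\kappa^c\rfloor$, and put $s:=\lfloor\kappa^{c/C}\rfloor$. Then $\log n\le s\le n$ and $s^C\le k$ when $n$ is large.

Given a formula $\psi$ of length $s$, form $Q$. If $Q$ is empty, which linear programming detects, then $\psi$ is unsatisfiable. Otherwise put

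$$X:=\{y\circ u\mid u\in Q\}.$$

If $\psi$ is satisfiable, then $X$ contains $y$ with some signs changed. So the maximum in (1.2) is at least $\|y\|\ge1-\varepsilon$.

If $\psi$ is unsatisfiable, then each $x\in X$ satisfies $|x|\le y_T+\varepsilon y$ entrywise for some $T$ with $|T|\le k$. So the maximum is at most $1/\rho'+\varepsilon$.

By (3.4), the algorithm distinguishes the two cases. The whole circuit has size at most $2^{\kappa^{C'}}$, where $C'$ does not depend on $c$. Choose $c>CC'/\delta$. The size is then below $2^{s^\delta}$ for infinitely many $s$, contrary to (H1). □

Proposition 2.3 and Remark 2.5 now give the classification announced in the introduction.

**3.6 Corollary.** Assume (H1), and let the norms be absolute. The following three numbers in $[1,\infty]$ are equal:

(i) the infimum of the constant ratios attained for (1.2) in quasi-polynomial size;

(ii) the infimum of the constants $\rho$ for which there are $\rho$-lists of quasi-polynomial length for all large $n$;

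(iii) $\sigma^*$.

If the norms are consistent, the same holds for the problem without auxiliary variables.

## 4. Unbounded ratios and symmetric norms

When $\sigma^*=\infty$, Theorem 3.1 does not say how fast the ratio must grow. It also does not separate polynomial from quasi-polynomial size. For these purposes we use a reduction from the clique problem. Creating a gap by encoding a solution and comparing short fingerprints is a known device in parameterized complexity [13, 14]. Here the comparison is made by linear constraints on distributions.

**4.1 Lemma.** Fix $t\ge2$. Let $m\ge2$ and $K\ge1$ be integers, and let $N\ge(mK)^{2(t+1)^2}$ be sufficiently large in terms of $t$. There are a set $\Sigma$ with $|\Sigma|\le N^2$ and a set $\mathcal W\subset\Sigma^m$ with $|\mathcal W|\le N^{2t}$ having the following property.

A circuit of size $N^{O(1)}$, with exponent independent of $t$, converts each $N$-vertex graph $G$ into a linear system. Its variables lie in $[0,1]$ and include distributions $\mu_1,\dots,\mu_m$ on $\Sigma$.

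(i) If $G$ has a $t$-clique, then in some solution the $\mu_v$ are point masses at the entries of a member of $\mathcal W$.

(ii) Otherwise, every solution satisfies $\sum_v\mu_v(S_v)\le t$ for all sets $S_1,\dots,S_m\subset\Sigma$ of size at most $K$.

*Proof.* Take a prime $q$ between $(mK)^{t+1}\lceil\log N\rceil$ and twice this number. Then $q>m$, and $q^{t+1}\le N$ for large $N$. Put $d:=\lceil\log_qN\rceil$ and $\Sigma:=GF(q)^d$, and identify the vertices of $G$ with distinct elements of $\Sigma$.

For $\theta\in GF(q)$ define the linear map

$$\chi_\theta(\alpha):=\sum_{l=1}^d\alpha_l\theta^{l-1}.$$

Two distinct elements of $\Sigma$ have the same image for fewer than $d$ values of $\theta$.

For a $t$-tuple $w$ with entries in $\Sigma$, or in $GF(q)$, put

$$\lambda_v(w):=\sum_{i=1}^tv^{i-1}w_i,\qquad v=1,\dots,m.$$

Any $t$ of these values can be prescribed arbitrarily, and they determine $w$. Let $\mathcal W$ consist of the tuples $(\lambda_v(w))_{v\le m}$ with $w\in\Sigma^t$.

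Besides the $\mu_v$, the system has a distribution $\pi_{ij}$ on ordered edges of $G$ for each $i<j\le t$, and a distribution $\nu_\theta$ on $GF(q)^t$ for each $\theta$. For $\xi$ drawn from $\nu_\theta$ we require that

- $(\xi_i,\xi_j)$ has the law of $(\chi_\theta(\alpha),\chi_\theta(\alpha'))$ with $(\alpha,\alpha')$ drawn from $\pi_{ij}$;
- $\lambda_v(\xi)$ has the law of $\chi_\theta(\alpha)$ with $\alpha$ drawn from $\mu_v$.

These are linear equations, and the system has the stated size. The point masses determined by a clique $w$ satisfy them, which proves (i).

Suppose there is no $t$-clique. Choose $\theta$ uniformly and draw $\xi$ from $\nu_\theta$. Let $Z$ be the number of $v$ with $\lambda_v(\xi)\in\chi_\theta(S_v)$. Then $EZ\ge\sum_v\mu_v(S_v)$.

Call $w\in\Sigma^t$ a *candidate* if $\lambda_v(w)\in S_v$ for at least $t$ values of $v$. There are at most $(mK)^t$ candidates, and they do not depend on $\theta$. If $Z\ge t$, choose $t$ of the indices counted by $Z$, and for each an $\alpha_v\in S_v$ with $\chi_\theta(\alpha_v)=\lambda_v(\xi)$. Interpolating the $\alpha_v$ gives a candidate $w$. By linearity and the uniqueness of interpolation, $\xi_i=\chi_\theta(w_i)$ for all $i$.

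Now fix any $w$. Some pair $(w_i,w_j)$ with $i<j$ is not an edge, and so differs from every pair in the support of $\pi_{ij}$. Since $\pi_{ij}$ does not depend on $\theta$, the probability that $\xi_i=\chi_\theta(w_i)$ and $\xi_j=\chi_\theta(w_j)$ is at most $d/q$. Therefore

$$EZ\le t-1+m(mK)^t\,d/q\le t. \qquad\square$$

In applying the lemma we split each $\mu_v$ into a *heavy part*, on its $K$ most likely labels, and a *light part*, whose entries are at most $1/K$. If $G$ has no $t$-clique, the heavy parts have total mass at most $t$. As before, an infeasible system is detected by linear programming and shows that there is no clique.

**4.2 Theorem.** Assume (H2), and let the norms be absolute. Suppose an algorithm for (1.2) has ratio $\rho(n)$ and size at most $2^{\log^an}L^a$, where $a\ge1$. Then there is a constant $C$ such that, for all large $n$,

$$\sigma_n(\log^{a+2}n)\le C\rho(n)^4.$$

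*Proof.* Put $N:=\lceil2^{\log^{a+1}n}\rceil$, $k:=\lfloor\log^{a+2}n\rfloor$ and $\sigma:=\sigma_n(k)$. We may assume $\sigma\ge4$. Take $y$ from Lemma 2.2. Apply Lemma 4.1 with $m:=\lfloor\sqrt\sigma\rfloor\le n$, $K:=n$, and a constant $t$ to be chosen.

We claim that for large $n$ there are vectors $u(v,\alpha)\in\{-1,1\}^n$, indexed by $v\le m$ and $\alpha\in\Sigma$, such that

$$\Big\|y\circ\sum_vu(v,\alpha_v)\Big\|\ge\frac{\sqrt m}{32}\qquad\text{for all }(\alpha_v)\in\mathcal W, \tag{4.1}$$

$$\Big\|\sum_{\alpha\in S}u(v,\alpha)\Big\|_2\le7n\sqrt{\ln N}\qquad\text{for all }v\text{ and all }S\subset\Sigma,\ |S|\le n. \tag{4.2}$$

Choose all the signs independently and uniformly.

For (4.1), take $f\ge0$ with $\|f\|_*=1$ and $fy=\|y\|$, and let $c_j$ and $T$ be as in Lemma 2.2. Then $\sum_{j\notin T}c_j\ge1/2$ and $\sum_{j\notin T}c_j^2\le1/k$. Fix a member of $\mathcal W$. The entries of $\sum_vu(v,\alpha_v)$ are independent. By the Paley–Zygmund inequality, each has absolute value at least $\sqrt m/2$ with probability at least $3/16$. By Hoeffding's inequality, the indices of such entries carry $c$-weight at least $1/16$, except with probability $\exp(-k/512)$. This gives (4.1) for the chosen member. The union bound over $\mathcal W$ succeeds because $k/\log N\to\infty$.

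For (4.2), fix $v$, $S$ and a Euclidean unit vector. Its inner product with the sum exceeds $n\sqrt{12\ln N}$ with probability at most $N^{-6n}$. A union bound over the $m\le n$ values of $v$, at most $(2N^2)^n$ sets $S$, and a $\frac12$-net of the sphere with at most $5^n$ points proves (4.2).

Let $X$ consist of the points

$$x=y\circ\sum_v\sum_\alpha\mu_v(\alpha)\,u(v,\alpha)$$

obtained from solutions of the system in Lemma 4.1. If $G$ has a $t$-clique, the maximum in (1.2) is at least $\sqrt m/32$ by (4.1).

Suppose $G$ has no $t$-clique. The heavy parts contribute at most $ty_j$ in absolute value to each $x_j$, and so contribute at most $t$ to the norm.

The light part of $\mu_v$ is a convex combination of vectors equal to $1/n$ on a set of at most $n$ labels and zero elsewhere. By (4.2), it contributes $y\circ\zeta_v$ with $\|\zeta_v\|_\infty\le1$ and $\|\zeta_v\|_2\le7\sqrt{\ln N}$. By duality, (2.2) and the Cauchy–Schwarz inequality,

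$$\|y\circ\zeta_v\|\le\frac1\sigma+\frac{7\sqrt{\ln N}}{\sqrt{k\sigma}}\le\frac2{\sqrt\sigma}.$$

Summing over $v$ shows that the maximum in (1.2) is at most $t+2$.

Thus if $\rho(n)<\sqrt m/(32(t+2))$, the algorithm decides the $t$-clique problem by a circuit of size $N^{c}$, where $c$ depends only on $a$. Choose $t$ from (H2) for this $c$. It follows that $m\le(32(t+2))^2\rho(n)^2$ for all large $n$. Since $\sigma\le4m^2$, the theorem follows. □

Theorem 4.2 and Proposition 2.1 give row 2 of Table 1. For symmetric norms the logarithms can be removed.

**4.3 Theorem.** Assume (H2), and let the norms be symmetric. If an algorithm of polynomial size for (1.2) has ratio $\rho(n)$, then $\|e\|\le C\rho(n)^5$ for some constant $C$ and all large $n$. On the other hand, $2n$ linear programs give ratio $\|e\|$. In particular, a constant ratio is attainable in polynomial size if and only if $\|e\|$ is bounded independently of $n$.

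*Proof.* The upper bound follows from $\|x\|_\infty\le\|x\|\le\|e\|\,\|x\|_\infty$.

For the lower bound, let the algorithm have size at most $L^a$ and write $\rho=\rho(n)$. Let $\varphi(j)\le j$ be the norm of a vector in $R^n$ with $j$ ones and $n-j$ zeros. With $k:=\lfloor\log^{a+2}n\rfloor$, Theorem 4.2 gives

$$\varphi(n)\le\sigma_n(k)\,\varphi(k)\le C\rho^4\varphi(k). \tag{4.3}$$

It remains to show that $\varphi(k)=O(\rho)$. This is clear if $\rho\ge k$. Otherwise (4.3) gives $\varphi(n)\le Ck^5$. For any fixed $t$ and large $n$ we may then apply Lemma 4.1 with

$$N:=\lfloor n^{1/4}\rfloor,\qquad m:=k,\qquad K:=\lceil\varphi(n)\rceil .$$

Since $m|\Sigma|\le n$, we can take the numbers $\mu_v(\alpha)$ themselves as distinct coordinates of $x$, and set the other coordinates to zero.

If $G$ has a $t$-clique, some feasible $x$ has norm $\varphi(k)$. If not, the heavy parts have norm at most $t$, and the light parts together have norm at most $\varphi(n)/K\le1$. So a ratio below $\varphi(k)/(t+1)$ would decide the clique problem in size $N^c$, with $c$ depending only on $a$. Choosing $t$ from (H2) gives $\varphi(k)\le(t+1)\rho$ for all large $n$. □

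For example, the sum of the $r(n)$ largest absolute entries admits no constant ratio in polynomial size under (H2) if $r(n)$ is unbounded, however slowly it grows.

We finish with the setting closest to that of [15]. There the contrast between the $\infty$-norm and the other $p$-norms becomes an alternative with no intermediate case.

**4.4 Corollary.** Assume (H2). Let the norms be symmetric and consistent, and consider (1.2) without auxiliary variables. If $\|e\|$ is bounded independently of $n$, then every constant ratio above 1 is attained by polynomially many linear programs. Otherwise no algorithm of polynomial size has a constant ratio.

*Proof.* The second assertion follows from the proofs of Theorems 4.2 and 4.3 and from Remark 2.5.

For the first, suppose $\|e\|\le D$ for all $n$. By Proposition 2.1 it suffices to show that $\sup_n\sigma_n(k)\to1$ as $k\to\infty$. Let $x\ge0$ have $\|x\|_\infty=1$, so that $\|x\|\ge1$. Rounding its entries down to multiples of $1/J$ lowers the norm by at most $D/J$. The norm of the rounded vector is a bounded nondecreasing function $\Phi(m_1,\dots,m_J)$, where $m_i$ counts the entries equal to $i/J$.

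We claim that replacing every $m_i$ by $\min\{m_i,k\}$ lowers $\Phi$ by an amount that tends to zero uniformly as $k\to\infty$. If not, take a sequence of counterexamples with $k\to\infty$ and loss bounded away from zero. Pass to a subsequence along which each $m_i$ is constant or tends to infinity. The original and the truncated values of $\Phi$ then both tend to the supremum of $\Phi$ with the constant arguments held fixed. This is a contradiction.

Hence, for large $k$, some $Jk$ entries of $x$ have norm at least $\|x\|-2D/J$. Since $J$ is arbitrary, the result follows. □
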